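# DP-Synth MH: Private Release of an Entire Log-Concave Posterior at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) Markov chain Monte Carlo pays for each sample it publishes, so a fixed privacy budget supports only finitely many. We show that for log-concave models the entire posterior can be released once, after which sampling costs no further privacy. Suppose that the parameter has dimension $d$, each record has $b$ bits, and each negative log-likelihood is convex and $L$-Lipschitz. Let $\rho$ be $L$ times the largest posterior standard deviation. We give an $(\epsilon,\delta)$-DP algorithm whose output is a log-concave distribution within total variation distance $\alpha$ of the posterior whenever, up to logarithmic factors,
$$\rho\le \frac{\epsilon\alpha^2}{d\sqrt b}.$$
We assume neither smoothness nor asymptotic normality, and the data are arbitrary. We prove that this condition is optimal in all five parameters, up to logarithmic factors, and that no comparable guarantee holds without convexity. The algorithm runs a Metropolis-type chain on synthetic datasets, in which a record pays only for the accepted moves that involve it.

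## 1 Introduction

The outcome of a Bayesian analysis is a distribution. Analysts evaluate its density, draw credible regions, and reuse it as the prior for a later study. Markov chain Monte Carlo (MCMC), and Metropolis-Hastings (MH) in particular, is the standard way to explore it, and the chain is run for as long as the task requires.

Differential privacy limits this practice. Zhang and Zhang (2023) proposed DP-Fast MH, a minibatch chain with a privacy budget for each iteration, and studied the trade-off among privacy, batch size and convergence rate. Under composition, publishing $T$ iterations multiplies that budget by about $\sqrt T$. Some loss is unavoidable. The infinite trajectory of an exact ergodic chain determines the posterior, so it distinguishes any two datasets with different posteriors.

The remaining possibility is to release a distribution close to the posterior and let the analyst sample from it freely. Chen, Ding, Majid and McKelvie (2026) identify this as the real goal of private Bayesian inference. It is easy when the model has a short sufficient statistic. To our knowledge, no guarantee polynomial in the dimension was known for general log-concave models.

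We determine when such a release is possible. The relevant quantity is
$$\rho(D)=L\,\|\mathrm{Cov}(\pi)\|_{\mathrm{op}}^{1/2},$$
the largest change in one record's log-likelihood over one posterior standard deviation. It is of order $N^{-1/2}$ when a posterior based on $N$ records concentrates at the usual rate. Our contributions are as follows.

- We give DP-Synth MH, which is private on all datasets (Theorem 1). It is $\alpha$-accurate in total variation whenever $\rho(D)\le \epsilon\alpha^2/(d\sqrt b)$, up to logarithms (Theorem 3).
- We prove a matching lower bound for all private algorithms (Theorem 4). In the range of that theorem, the optimal error is therefore $\tilde\Theta\big((d\sqrt b\,\rho/\epsilon)^{1/2}\big)$.
- We show that convexity is essential. Without it, the error can be $\Omega(1/\log N)$ at parameters for which convex models allow $\tilde O(N^{-1/4})$ (Theorem 5).

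Like private multiplicative weights, the algorithm keeps one weight for each possible record. It is therefore efficient only when the number of possible records is polynomial.

## 2 Related Work

**DP MCMC.** Heikkilä et al. (2019), Yıldırım and Ermiş (2019), and Zhang and Zhang (2023) privatize the accept/reject test and compose over iterations. From the first and last of these we take the idea that the randomness of the test can itself provide privacy.

**DP Exact Posterior Sampling.** One posterior draw is private under boundedness or strong convexity conditions (Dimitrakakis et al., 2014; Wang et al., 2015; Gopi et al., 2022; Zhou and Liu, 2026). With a $\mu$-strongly log-concave prior, composition permits about $\epsilon^2\mu/L^2$ draws. These suffice to estimate a fixed list of expectations. Learning a general log-concave distribution in total variation, however, takes $2^{\Omega(\sqrt d)}$ draws (Goyal and Rademacher, 2009).

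**Releasing a Posterior.** Foulds et al. (2016) perturb the sufficient statistics of exponential families. Manousakas et al. (2020) fit private pseudocoresets, without a general total variation guarantee. Chen et al. (2026) study computational trade-offs in private Bayesian estimation.

**Private Query Release.** Our chain descends from private multiplicative weights (Hardt and Rothblum, 2010). Ghazi et al. (2025) showed that, for a fixed family of counting queries, allowing relative error makes the additive error polylogarithmic in $N$. We need this for adaptively chosen queries and give a self-contained proof. Our accounting builds on individual charging (Kaplan et al., 2021; Feldman and Zrnic, 2021) and target charging (Cohen and Lyu, 2023). Our lower bound adapts the combination of reconstruction and fingerprinting due to Bun et al. (2014), with the fingerprinting identity of Dwork et al. (2015).

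## 3 Preliminaries

### 3.1 Log-Concave Posteriors

A dataset $D=(x_1,\dots,x_N)\in\mathcal X^N$, with $N\ge2$, has histogram $h=(h_x)_{x\in\mathcal X}$. Its posterior on $\Theta\subset\mathbb R^d$ is
$$\pi\propto e^{-V},\qquad V=\psi+\sum_{i=1}^N U_{x_i},$$
where $e^{-\psi}$ is the prior and $U_x$ is the energy of record $x$. The letters $C,c$ denote positive absolute constants.

The Poincaré constant $C_P(\nu)$ is the least number such that $\mathrm{Var}_\nu f\le C_P(\nu)\,\mathbb E_\nu|\nabla f|^2$ for all Lipschitz $f$. Fix $r>0$. If $\theta\sim\nu$ and $y=\theta+rZ$ with $Z$ standard Gaussian, we write $\nu_y$ for the law of $\theta$ given $y$. We use four known facts about a log-concave probability measure $\nu$.

- **(P1)** $C_P(\nu)\le C\log(d+1)\|\mathrm{Cov}(\nu)\|_{\mathrm{op}}$ (Klartag, 2023).
- **(P2)** $C_P(\nu_y)\le r^2$, and every $1$-Lipschitz function is sub-Gaussian under $\nu_y$ with variance proxy $r^2$ (Bakry et al., 2014).
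- **(P3)** Every affine function $Y$ satisfies $\nu(|Y|>t\,\mathbb E|Y|)\le Ce^{-ct}$ (Borell, 1974).
- **(P4)** $\mathrm{Var}_\nu f\le(1+C_P(\nu)/r^2)\,\mathbb E_y\mathrm{Var}_{\nu_y}f$. This is the spectral gap of the proximal sampler (Chen et al., 2022).

### 3.2 Differential Privacy

Two datasets are neighbors if one is obtained from the other by replacing a record.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

We use post-processing, basic adaptive composition, and two further facts (Dwork and Roth, 2014). For $\epsilon<1$, adding $\mathcal N(0,2\Delta^2\log(1.25/\delta)\epsilon^{-2}I)$ to a vector of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-DP. An $(\epsilon,\delta)$-DP algorithm is $(t\epsilon,te^{t\epsilon}\delta)$-DP for changes of $t$ records.

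## 4 DP-Synth MH: A Metropolis-Type Chain on Synthetic Data

**Assumption 1.** $\Theta$ is a convex body contained in $\mathrm{Ball}(0,R)$, and $\psi$ is convex and continuous on $\Theta$. Each $U_x$ is convex and $L$-Lipschitz.

**Assumption 2.** $|\mathcal X|\le2^b$, where $b\ge1$.

Fix $\epsilon,\alpha\in(0,1]$ and $\delta\in(0,1/4]$, and let
$$K=C_0\log\frac{Ndb\,(2+LR)\log(1/\delta)}{\epsilon\alpha},\qquad
\rho_0=\frac{\epsilon\alpha^2}{d\sqrt b\,\log(1/\delta)\,K^{10}}.$$
Here $C_0$ is a large absolute constant. It ensures that each of the finitely many polynomials in $N,d,b,LR,\log(1/\delta),1/\epsilon,1/\alpha,K$ that appear below is at most $e^{K/10}$. The remaining parameters are
$$r=\frac{\rho_0}{L},\qquad R_*=rdK^2,\qquad s=\rho_0K,\qquad \zeta=\frac{\alpha}{dK^4},\qquad J=\lfloor\log_2N\rfloor+1,$$
$$b_1=\log\frac{2N|\mathcal X|}{\delta},\qquad B=\frac{8b_1}{\zeta^2},\qquad \eta=\frac{\epsilon}{36\sqrt{JB\log(2/\delta)}},\qquad \tau=\frac K\eta,\qquad A=\Big\lceil\frac{3Nb_1}{\zeta}\Big\rceil .$$

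Each $x\in\mathcal X$ carries a weight $w_x$, a level in $\{0,\dots,J\}$, and a charge. For a query $q:\mathcal X\to[0,1]$, write $q(w)=\sum_xq(x)w_x$. Write $q_j(w)$ for the same sum restricted to level $j$.

> **Algorithm 1: DP-Synth MH**
>
> 1. **Anchor.** Set $z=0$ and $R'=R$. While $R'>R_*$, redraw $z$ from the density proportional to $\exp(-\epsilon V/(K^2LR'))$ on $\Theta\cap\mathrm{Ball}(z,R')$, and halve $R'$. Then draw $\theta_0$ from $\pi$ conditioned on $\mathrm{Ball}(z,R_*)$.
>
> 2. **Linear part.** Set $\tilde g=\sum_i\nabla U_{x_i}(\theta_0)+\xi$, where $\xi\sim\mathcal N(0,72L^2\log(2.5/\delta)\epsilon^{-2}I)$. Define
> $$W_x(\theta)=U_x(\theta)-U_x(\theta_0)-\langle\nabla U_x(\theta_0),\theta-\theta_0\rangle,$$
> $$\Omega=\{\theta\in\Theta:\langle\nabla\psi(\theta_0)+\tilde g,\ \theta_0-\theta\rangle\le dK^2\},$$
> $$\hat V_w(\theta)=\psi(\theta)+\langle\tilde g,\theta-\theta_0\rangle+\sum_xw_xW_x(\theta),\qquad \hat\pi_w\propto e^{-\hat V_w}\mathbf 1_\Omega .$$
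>
> 3. **Chain.** Give every $x$ level $0$, weight $1/|\mathcal X|$ and charge $0$. Repeat the following until there are $\lceil e^{K/2}\rceil$ consecutive rejections or $A+1$ acceptances.
>
>    (a) Draw $\theta\sim\hat\pi_w$, then $y=\theta+rZ$, then $\theta'\sim(\hat\pi_w)_y$. Set
>    $$a_x=(W_x(\theta')-s/2)_+,\qquad q(x)=\mathrm{clip}_{[0,1]}\big((W_x(\theta)-a_x)/s\big).$$
>
>    (b) Draw $j\in\{0,\dots,J-1\}$ and $\sigma\in\{\pm1\}$ uniformly. Set
>    $$S=\sigma\big(q_j(h)-q_j(w)\big)-2\zeta q_j(w).$$
>
>    (c) Accept with probability $\frac12\min\{1,e^{\eta(S-2\tau)}\}$. On acceptance, for every $x$ at level $j$, multiply $w_x$ by $e^{\sigma\zeta q(x)}$ and add $q(x)$ to its charge.
>
>    (d) Move every $x$ whose charge is at least $B$ up one level. Reset its charge to $0$, and its weight to $1/|\mathcal X|$, or to $0$ if its new level is $J$.
>
> 4. **Output** $\hat\pi=\hat\pi_w$.

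Almost surely $\theta_0$ is an interior point at which all these gradients exist. The design rests on three ideas.

**Curvature as a Counting Query.** By convexity $W_x\ge0$, so the nonlinear parts of different records cannot cancel. Their sum over the dataset is only $\tilde O(d)$ at a typical posterior point, however large $N$ is. A relative error of about $\alpha/d$ is therefore enough. Subtracting $a_x$ reduces the range of each term to $\tilde O(\rho_0)$, which gives the sharp dependence on $d$.

**Paying Only for Accepted Moves.** Because the acceptance probability is at most $1/2$, the probabilities of both acceptance and rejection are stable under a change of one record. The privacy loss of a record is then controlled by its total charge, whatever the number of rejections. The levels cap that charge. At most half of the real records that enter a level ever leave it, so none reaches level $J$.

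**Testing at the Synthetic Posterior.** Queries are drawn from $\hat\pi_w$, which is public. They only test the fit locally, and only where $\hat\pi_w$ has mass. The next lemma shows that this suffices. It is in the spirit of the analysis of score matching by Koehler et al. (2023).

**Lemma 1.** *Let $\bar\pi$ and $\hat\pi$ be log-concave on the same convex body, with $\bar\pi\propto e^f\hat\pi$ for a $\Lambda$-Lipschitz function $f$. Draw $(\theta,y,\theta')$ from $\hat\pi$ as in Step 3(a). Suppose that $\Pr[|f(\theta)-\gamma(\theta')|>a]\le p$ for some function $\gamma$ and some $a\in(0,1]$. Then*
$$\mathrm{TV}(\bar\pi,\hat\pi)^2\le\Big(1+\frac{C_P(\bar\pi)}{r^2}\Big)\Big(a^2+42(1+r^2\Lambda^2)p\Big).$$

## 5 Theoretical Analysis on Privacy and Accuracy

All proofs are in the appendix.

### 5.1 Privacy Analysis

Privacy does not depend on whether the posterior is concentrated.

**Theorem 1 (Privacy).** *Under Assumptions 1 and 2, Algorithm 1 is $(\epsilon,\delta)$-DP.*

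By post-processing, any chain that targets $\hat\pi$ may be published in full, for any number of iterations, with the same $(\epsilon,\delta)$.

### 5.2 Convergence Analysis

We first show that the chain stops at weights that answer almost all of its own queries.

**Theorem 2 (Convergence of the Chain).** *Step 3 takes at most $e^{0.7K}$ iterations. For every dataset and every outcome of Steps 1 and 2, the following holds with probability at least $0.99$. The final weights satisfy $\sum_xw_x\le8Nb_1$, and a fresh query drawn as in Step 3(a) satisfies*
$$|q(h)-q(w)|\le2\zeta q(w)+2J\tau\tag{1}$$
*with probability at least $1-e^{-K/3}$.*

The number $e^{K}$ is polynomial in $N,d,b,LR,1/\epsilon,1/\alpha$ and $\log(1/\delta)$. Each iteration makes two draws from explicit log-concave densities and one pass over $\mathcal X$. Combining Theorem 2 with Lemma 1 gives our main result.

**Theorem 3 (Accuracy).** *Under Assumptions 1 and 2, suppose that*
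$$\rho(D)\le\frac{\epsilon\alpha^2}{d\sqrt b\,\log(1/\delta)\,K^{10}}.$$
*Then $\mathrm{TV}(\hat\pi,\pi)\le\alpha$ with probability at least $9/10$.*

On this event, the posterior probability of every set is correct to within $\alpha$. This includes sets chosen after seeing the release.

### 5.3 Lower Bounds

The condition in Theorem 3 cannot be relaxed by more than logarithmic factors, even with unlimited computation.

**Theorem 4 (Optimality).** *There is an absolute constant $C_1$ with the following property. Let $\alpha\le1/4$, $\epsilon\le1$ and $m=\lceil C_1\log(db/\alpha)\rceil$. Suppose that $d\ge m^6$, $b\ge m$ and $\delta\le\epsilon/(3\sqrt b)$. Then there is a model satisfying Assumptions 1 and 2, with $LR\le\sqrt d$, and a family of datasets of size $N\le\mathrm{poly}(d,b,1/\alpha,1/\epsilon)$, each with*
$$\rho(D)\le m^7\,\frac{\epsilon\alpha^2}{d\sqrt b},$$
*such that no $(\epsilon,\delta)$-DP algorithm achieves $\mathrm{TV}(\hat\pi,\pi)\le\alpha$ with probability $9/10$ on every dataset in the family.*

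In particular, some bound on the record length is necessary. So is convexity.

**Theorem 5 (Necessity of Convexity).** *For all large $N$, there is a model with Lipschitz, non-convex energies and $d,b=O(\log N)$ for which the following holds. No $(1,0.1)$-DP algorithm achieves $\mathrm{TV}(\hat\pi,\pi)\le c/\log N$ with probability $9/10$ on all datasets with $\rho(D)\le4/\sqrt N$.*

## 6 Examples

In this section $L=O(1)$ and $\|\mathrm{Cov}(\pi)\|_{\mathrm{op}}\le\kappa/N$.

**Small Record Spaces.** In the Bradley-Terry model a record is an ordered pair of items, so $|\mathcal X|\le d^2$. In binary classification with public features and private labels, $\mathcal X=[N]\times\{\pm1\}$. In both cases the algorithm uses polynomially many operations and log-concave draws. It is $\alpha$-accurate once $N\ge\kappa d^2/(\epsilon^2\alpha^4)$, up to logarithms.

**Generalized Linear Models.** Let $U_{(a,v)}(\theta)=\varphi(\langle a,\theta\rangle,v)$ with $|a|\le1$, where $\varphi$ is convex and $1$-Lipschitz in its first argument. Let $v$ be binary, or let $v\in[-1,1]$ with $\varphi$ also $1$-Lipschitz in $v$. This covers logistic, hinge and quantile losses.

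Round each record to a net of mesh $\alpha/(4N(R+1))$. This changes $V$ by at most $\alpha/4$ everywhere, so it changes $\pi$ by at most $\alpha/2$ in total variation and its covariance by at most a factor of two. After rounding, $b=\tilde O(d)$. The whole posterior can therefore be released once $N\ge\kappa d^3/(\epsilon^2\alpha^4)$, up to logarithms, for any design. The running time in this case is exponential in $d$.

## 7 Conclusions and Future Work

For log-concave models, the privacy cost of posterior sampling need not grow with the number of samples. A budget of $\tilde O(d\sqrt b\,\rho/\alpha^2)$ buys the entire posterior to accuracy $\alpha$, and in the worst case no smaller budget does.

Our results are theoretical, and we have not optimized the logarithmic factors. Two questions remain open. The first is whether generalized linear models with private features admit such a release in polynomial time. The second is the optimal rate for that subclass, which may be better than the worst case over all convex models.

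## References

Bakry, D., Gentil, I., Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

Borell, C. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

Bun, M., Ullman, J., Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Chen, S., Ding, J., Majid, M., McKelvie, W. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.

Chen, Y., Chewi, S., Salim, A., Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Cohen, E., Lyu, X. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

Dimitrakakis, C., Nelson, B., Mitrokotsa, A., Rubinstein, B. Robust and private Bayesian inference. *ALT*, 2014.

Dwork, C., McSherry, F., Nissim, K., Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

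Dwork, C., Roth, A. *The Algorithmic Foundations of Differential Privacy.* 2014.

Dwork, C., Smith, A., Steinke, T., Ullman, J., Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.

Feldman, V., Zrnic, T. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

Foulds, J., Geumlek, J., Welling, M., Chaudhuri, K. On the theory and practice of privacy-preserving Bayesian data analysis. *UAI*, 2016.

Ganesh, A., Thakurta, A., Upadhyay, J. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585, 2022.

Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P., Sachdeva, S. PREM: Privately answering statistical queries with relative error. *COLT*, 2025.

Gopi, S., Lee, Y. T., Liu, D. Private convex optimization via exponential mechanism. *COLT*, 2022.

Goyal, N., Rademacher, L. Learning convex bodies is hard. *COLT*, 2009.

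Hardt, M., Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Heikkilä, M., Jälkö, J., Dikmen, O., Honkela, A. Differentially private Markov chain Monte Carlo. *NeurIPS*, 2019.

Kaplan, H., Mansour, Y., Stemmer, U. The sparse vector technique, revisited. *COLT*, 2021.

Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

Koehler, F., Heckett, A., Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

Manousakas, D., Xu, Z., Mascolo, C., Campbell, T. Bayesian pseudocoresets. *NeurIPS*, 2020.

Wang, Y.-X., Fienberg, S., Smola, A. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

Yıldırım, S., Ermiş, B. Exact MCMC with differentially private moves. *Statistics and Computing*, 2019.

Zhang, W., Zhang, R. DP-Fast MH: Private, fast, and accurate Metropolis-Hastings for large-scale Bayesian inference. *ICML*, 2023.

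Zhou, R., Liu, F. On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573, 2026.

## Appendix A. Proof of Lemma 1

Write $\mathrm{BC}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$, and recall that $\mathrm{TV}^2\le1-\mathrm{BC}^2$.

**Conditional laws.** Fix $y$, and let $p_y$ be the probability of the exceptional event given $y$. Given $y$, the points $\theta,\theta'$ are independent with law $\hat\pi_y$. Hence there is a number $\gamma_y$ such that $u=f-\gamma_y$ satisfies $\hat\pi_y(|u|>a)\le p_y$. We claim that
$$1-\mathrm{BC}(\bar\pi_y,\hat\pi_y)^2\le a^2+42(1+r^2\Lambda^2)p_y.\tag{2}$$

We may assume $p_y\le1/2$. Write $\bar\pi_y=e^u\hat\pi_y/Z_y$, and set
$$E_0=\{|u|\le a\},\qquad E_1=\{a<|u|<a+1\},\qquad E_2=\{|u|\ge a+1\}.$$
Then $\bar\pi_y(E_0)\ge1/(2eZ_y)$ and $\bar\pi_y(E_1)\le e^2p_y/Z_y$. Therefore $\bar\pi_y(E_1)\le41p_y\,\bar\pi_y(E_0)$.

The function $\chi=\mathrm{clip}_{[0,1]}(|u|-a)$ is $\Lambda$-Lipschitz, and its gradient vanishes almost everywhere outside $E_1$. By (P2),
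$$\bar\pi_y(E_0)\,\bar\pi_y(E_2)\le\mathrm{Var}_{\bar\pi_y}\chi\le r^2\Lambda^2\,\bar\pi_y(E_1).$$
It follows that $\bar\pi_y(E_0)\ge1-41(1+r^2\Lambda^2)p_y$.

Now take expectations under $\hat\pi_y$ conditioned on $E_0$. Restricting the integral that defines $\mathrm{BC}$ to $E_0$ gives
$$\mathrm{BC}(\bar\pi_y,\hat\pi_y)^2\ge\bar\pi_y(E_0)\,\hat\pi_y(E_0)\Big(1-\frac{\mathrm{Var}(e^{u/2})}{\mathbb E e^u}\Big).$$
The last fraction is at most $e^a\sinh^2(a/2)\le a^2$. This proves (2).

**From conditional laws to marginals.** Let $\phi=\sqrt{d\hat\pi/d\bar\pi}$, so that $\mathrm{Var}_{\bar\pi}\phi=1-\mathrm{BC}(\bar\pi,\hat\pi)^2$. Let $\bar m$ and $\hat m$ be the densities of $y$ under $\bar\pi$ and $\hat\pi$. Bayes' rule gives $\mathbb E_{\bar\pi_y}\phi^2=\hat m(y)/\bar m(y)$, and so
$$\mathrm{Var}_{\bar\pi_y}\phi=\frac{\hat m(y)}{\bar m(y)}\big(1-\mathrm{BC}(\bar\pi_y,\hat\pi_y)^2\big).$$
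Integrate against $\bar m$, apply (2) with $\int p_y\,\hat m(y)\,dy\le p$, and use (P4) for $\bar\pi$. ∎

## Appendix B. Proof of Theorem 1

**Steps 1 and 2.** On a ball of radius $R'$, the difference between the potentials of two neighbors has oscillation at most $4LR'$. Each draw of $z$ is therefore $(4\epsilon/K^2,0)$-DP. There are at most $K$ such draws, since $R/R_*\le LR/\rho_0\le e^{K/10}$. The draw of $\theta_0$ costs $4LR_*\le\epsilon/K$. So Step 1 is $(\epsilon/3,0)$-DP. The gradient sum has sensitivity $2L$, so Step 2 is $(\epsilon/3,\delta/2)$-DP.

**One accept/reject test.** Put $\lambda=6\log(2/\delta)/\epsilon\ge1$. Since $B\ge8\log(2/\delta)$, we have $\lambda\eta\le0.1$. Let $p,p'\in(0,1/2]$ and $\omega\in[0,1]$, and suppose that $u=\log(p/p')$ satisfies $|u|\le\eta\omega$. We claim that
$$p\,e^{\lambda u}e^{-8\lambda^2\eta^2\omega}+(1-p)\Big(\frac{1-p}{1-p'}\Big)^\lambda\le1.\tag{3}$$

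Let $v=(p-p')/(1-p)$. Then $|v|\le2.2p|u|\le0.11/\lambda$, and Taylor's theorem gives $(1+v)^{-\lambda}\le1-\lambda v+1.5\lambda^2v^2$. Also $p-p'\ge p(u-u^2)$. The second term of (3) is therefore at most
$$1-p-\lambda pu+\lambda pu^2+4\lambda^2pu^2.$$
Since $pe^{\lambda u}\le p(1+\lambda u+\lambda^2u^2)$, the left side of (3) without the factor $e^{-8\lambda^2\eta^2\omega}$ is at most $1+6p\lambda^2\eta^2\omega$. Restoring that factor subtracts
$$pe^{\lambda u}\big(1-e^{-8\lambda^2\eta^2\omega}\big)\ge0.9\cdot0.95\cdot8\,p\lambda^2\eta^2\omega\ge6p\lambda^2\eta^2\omega .$$
This proves (3).

**The whole chain.** Fix $(\theta_0,\tilde g)$ and two neighbors that differ by replacing $x$ with $x'$. The transcript consists of all draws and decisions in Step 3. Its past determines the weights, levels and charges, so only the decisions have data-dependent conditional laws.

At iteration $t$, let $\omega_t$ be the larger of $q(x)$ and $q(x')$, where a record contributes $0$ unless it is at the selected level. The two values of $S$ differ by at most $\omega_t$. A record collects charge less than $B+1$ at each of the $J$ active levels. Hence, on every transcript,
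$$\sum_{t\text{ accepted}}\omega_t\le2J(B+1)\le4JB .$$

Let $\mathcal L_t$ be the log-likelihood ratio of the first $t$ iterations. By (3), the process
$$\exp\Big(\lambda\mathcal L_t-8\lambda^2\eta^2\sum_{t'\le t\text{ accepted}}\omega_{t'}\Big)$$
is a supermartingale under the first dataset. The stopping time is bounded, so the final ratio $\mathcal L$ satisfies $\mathbb Ee^{\lambda\mathcal L}\le e^{32\lambda^2\eta^2JB}\le2/\delta$. Markov's inequality gives $\Pr[\mathcal L>\epsilon/3]\le\delta/2$. Step 3 is thus $(\epsilon/3,\delta/2)$-DP, and composition completes the proof. ∎

## Appendix C. Proof of Theorem 2

There are at most $(A+1)\lceil e^{K/2}\rceil\le e^{0.7K}$ iterations. A proposal with $S<\tau$ is accepted with probability at most $e^{-\eta\tau}=e^{-K}$. So the event $\mathcal G$ that every accepted proposal has $S\ge\tau$ has probability at least $1-e^{-0.3K}$. We first work on $\mathcal G$.

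**Potential.** For $j<J$, define
$$\Phi_j=\sum_{x\text{ at level }j}\phi_x,\qquad \phi_x=h_x\log\frac{h_x}{w_x}-h_x+w_x\ge0,$$
with $0\log0=0$. Let $N_j$ be the number of real records, counted with multiplicity, that ever enter level $j$. When $x$ enters, $\Phi_j$ increases by at most $h_xb_1+1/|\mathcal X|$. All entries together add at most $N_jb_1+1$. Departures cannot increase $\Phi_j$.

Use $e^v-1\le v+v^2$ for $|v|\le1$, together with $q^2\le q$. An acceptance at level $j$ decreases $\Phi_j$ by
$$\sigma\zeta q_j(h)-\sum_{x\text{ at level }j}w_x\big(e^{\sigma\zeta q(x)}-1\big)\ \ge\ \zeta\big(S+\zeta q_j(w)\big).$$
For either sign, $S\ge0$ implies $q_j(h)\le S+2q_j(w)$. The decrease is therefore at least
$$\max\{\zeta\tau,\ \zeta^2q_j(h)/2\}.\tag{4}$$

**Levels.** An acceptance adds total charge $q_j(h)$ to the real records at level $j$. By (4),
$$BN_{j+1}\le2(N_jb_1+1)/\zeta^2 .$$
If $N_j\ge1$, this gives $N_{j+1}\le N_j/2$. If $N_j=0$, then $N_{j+1}=0$. Hence $N_J=0$, and the total potential added over all levels is at most $2Nb_1+J\le3Nb_1$.

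Since $\tau\ge1$, (4) shows that there are at most $A$ acceptances. The chain therefore ends with a run of rejections. The inequality $\log v\ge1-1/v$ at $v=2h_x/w_x$ gives $w_x\le2\phi_x+2h_x$, which also holds when $h_x=0$. Thus $\sum_xw_x\le8Nb_1$.

**Final state.** Call a state *bad* if it has no real record at level $J$ and a fresh query violates (1) with probability greater than $e^{-K/3}$. In such a state, a violating query has $S\ge2\tau$ for some pair $(j,\sigma)$. Otherwise, summing over the levels would give (1).

Each iteration in a bad state is therefore accepted with probability at least $e^{-K/3}/(4J)$. At most $A+1$ states are tested. The probability that any bad state survives $\lceil e^{K/2}\rceil$ iterations is at most
$$(A+1)\exp\big(-e^{K/6}/(4J)\big)\le e^{-K}.$$
On $\mathcal G$ and outside this event, the final state has no real record at level $J$ and is not bad. ∎

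## Appendix D. Proof of Theorem 3

We begin with three standard estimates.

**Lemma 2.** *Let $\nu\propto e^{-F}$, where $F$ is convex and continuous on a convex body and has minimum $F_*$ at $\theta_*$. For every point $\theta$ of the body and every $t\ge0$:*

1. $\nu(F-F_*>2d+2t)\le e^{-t}$.
2. $\mathbb E_{z\sim\nu}\langle\nabla F(z),z-\theta\rangle\le d$, *and* $\mathbb E_\nu F-F_*\le d$.
3. *If* $\mathrm{Cov}(\nu)\preceq r^2I$, *then* $|\theta-\theta_*|\le8r(2d+F(\theta)-F_*)$.

*Proof.* Normalize $F_*=0$, and put $z_\lambda=(1-\lambda)z+\lambda\theta$.

(1) Since $F((z+\theta_*)/2)\le F(z)/2$, a change of variables gives $\mathbb E_\nu e^{F/2}\le2^d$. Apply Markov's inequality.

(2) A change of variables gives $\mathbb E\,e^{F(z)-F(z_\lambda)}\le(1-\lambda)^{-d}$. Apply Jensen's inequality, divide by $\lambda$, and let $\lambda\downarrow0$ using monotone convergence. For the second claim, take $\theta=\theta_*$ and use convexity.

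(3) Take $\lambda=1/(2d+2F(\theta))$. Since $F(z_\lambda)\le F(z)+\lambda F(\theta)$, the image of a set $E$ under $z\mapsto z_\lambda$ has measure at least $(1-\lambda)^de^{-\lambda F(\theta)}\nu(E)\ge\nu(E)/2$.

Let $\mu$ be the mean, and let $v$ be a unit vector in the direction of $\theta-\mu$. By Chebyshev's inequality, $E=\{z:\langle v,z-\mu\rangle\ge-2r\}$ has measure at least $3/4$. Its image has measure at least $3/8$ and lies in $\{z:\langle v,z-\mu\rangle\ge\lambda|\theta-\mu|-2r\}$. Chebyshev's inequality then forces $\lambda|\theta-\mu|\le4r$, that is, $|\theta-\mu|\le8r(d+F(\theta))$. Apply this bound also to $\theta_*$ and add. ∎

The hypothesis of the theorem says that $\mathrm{Cov}(\pi)\preceq r^2I$. Let $\theta_*$ minimize $V$.

**The anchor.** Step 1 is an iterated exponential mechanism, as in Ganesh et al. (2022). Suppose that $|z-\theta_*|\le R'$ and $R'>R_*$. By Lemma 2(1), except with probability $e^{-K}$, the next point $z^+$ satisfies
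$$V(z^+)-V(\theta_*)\le2(d+K)K^2LR'/\epsilon .$$
Lemma 2(3) then gives
$$|z^+-\theta_*|\le16rd+16(d+K)K^2\rho_0R'/\epsilon\le R'/4 .$$
By induction, except with probability $Ke^{-K}$, the final ball $\mathcal B=\mathrm{Ball}(z,R_*)$ contains $\mathrm{Ball}(\theta_*,R_*/2)$. If the loop is never entered, $\mathcal B$ contains $\Theta$. In both cases, parts (1) and (3) of Lemma 2 give $\pi(\mathcal B)\ge1-e^{-K}$.

**The set $\Omega$.** For independent $z,\theta\sim\pi$, let $Y=\langle\nabla V(z),z-\theta\rangle$. Convexity gives $Y\ge V(\theta_*)-V(\theta)$. Lemma 2(2) then gives $\mathbb EY\le d$ and $\mathbb EY_-\le d$, so $\mathbb E|Y|\le3d$.

The anchor $\theta_0$ is drawn from $\pi$ conditioned on $\mathcal B$. By Markov's inequality, except with probability $0.04$,
$$\mathbb E_{\theta\sim\pi}|\langle\nabla V(\theta_0),\theta_0-\theta\rangle|\le100d .$$
Also, $r\,\mathbb E|\xi|\le C\rho_0\sqrt{d\log(1/\delta)}/\epsilon$. So, except with probability $0.01$,
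$$r|\xi|\le\alpha/K^3.\tag{5}$$

For $\theta\in\mathcal B$, we then have $|\langle\xi,\theta_0-\theta\rangle|\le2R_*|\xi|\le dK^2/2$. Since $\nabla\psi(\theta_0)+\tilde g=\nabla V(\theta_0)+\xi$, (P3) yields $\pi(\Omega)\ge1-2e^{-K}$.

Let $\bar\pi$ be $\pi$ conditioned on $\Omega$. It is log-concave with covariance at most $2r^2I$. Using (P1),
$$\mathrm{TV}(\bar\pi,\pi)\le\alpha/2,\qquad C_P(\bar\pi)\le CKr^2.\tag{6}$$

**Local agreement.** Fix final weights that satisfy Theorem 2. Then $\bar\pi\propto e^f\hat\pi$, where
$$f(\theta)=\langle\xi,\theta\rangle+\sum_x(w_x-h_x)W_x(\theta).$$
Each $W_x$ is $2L$-Lipschitz, so $f$ is $\Lambda$-Lipschitz with $r\Lambda\le20Nb_1$.

Draw a fresh triple $(\theta,y,\theta')$ and its query $q$. Put $\gamma(\theta')=\langle\xi,\theta'\rangle+\sum_x(w_x-h_x)a_x$. Then
$$|f(\theta)-\gamma(\theta')|\le|\langle\xi,\theta-\theta'\rangle|+\sum_x(w_x+h_x)\,\big|W_x(\theta)-a_x-sq(x)\big|+s\,|q(w)-q(h)| .$$
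We bound the three terms in turn.

*First term.* Given $y$, the points $\theta,\theta'$ are independent with law $\hat\pi_y$. By (P2) and (5), this term is at most $Kr|\xi|\le\alpha/K^2$, except with probability $e^{-K}$.

*Second term.* Let $\Delta_x=W_x(\theta)-W_x(\theta')$. Since $W_x\ge0$, checking the cases $a_x=0$ and $a_x>0$ gives
$$|W_x(\theta)-a_x-sq(x)|\le(|\Delta_x|-s/2)_+ .$$
By (P2), $\Delta_x$ is centered and sub-Gaussian with variance proxy $8\rho_0^2$. As $s=\rho_0K$, the right side has mean at most $e^{-K}$. The second term thus has mean at most $9Nb_1e^{-K}$. It is at most $\alpha/K^2$, except with probability $e^{-K/2}$.

*Third term.* On $\Omega$, convexity of $\psi$ gives
$$\sum_xw_xW_x(\theta)\le\hat V_w(\theta)-\hat V_w(\theta_0)+dK^2 .$$
Since $\theta_0\in\Omega$, Lemma 2(1) bounds the right side by $2dK^2$, except with probability $e^{-K}$. We always have $sq(x)\le W_x(\theta)$, so $sq(w)\le2dK^2$ on this event.

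Next, $J\le K$ and $b_1\le bK\log(1/\delta)$ imply $1/\eta\le CK\sqrt b\log(1/\delta)/(\epsilon\zeta)$. By (1), except with a further probability $e^{-K/3}$,
$$s\,|q(w)-q(h)|\le4\zeta dK^2+\frac{2\rho_0K^3}{\eta}\le\frac{4\alpha}{K^2}+\frac{C\rho_0\,d\sqrt b\,\log(1/\delta)K^8}{\epsilon\alpha}\le\frac{C\alpha}{K^2}.$$

**Conclusion.** Lemma 1 applies with $a=\alpha/K$ and $p=2e^{-K/3}$. By the choice of $C_0$, we have $42(1+r^2\Lambda^2)p\le\alpha^2/K^2$. With (6), this gives $\mathrm{TV}(\bar\pi,\hat\pi)^2\le C\alpha^2/K\le\alpha^2/4$, and hence $\mathrm{TV}(\hat\pi,\pi)\le\alpha$. The failure probabilities sum to at most $Ke^{-K}+0.06\le0.1$. ∎

## Appendix E. Proof of Theorem 4

**The model.** Let $b_0$ be the power of two in $(b/4,b/2]$, and set
$$k=\lfloor d/m\rfloor,\qquad G=\Big\lfloor\frac{k}{m^5\alpha^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt{b_0}}{25}\Big\rfloor,\qquad t=\lfloor1/\epsilon\rfloor .$$
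All four are positive when $C_1$ is large. The prior is uniform on $[-1,1]^d$. Split the first $km$ coordinates into blocks $\theta_1,\dots,\theta_k\in[-1,1]^m$.

From a uniform $z\in\{\pm1\}^m$, generate a uniform index $j(z)\in[b_0]$ and, independently of it, four-wise independent uniform signs $\chi_1(z),\dots,\chi_G(z)$. Cubic polynomials over a binary field do this with $\log_2b_0+4\lceil\log_22G\rceil\le m$ bits. Comparing second and fourth moments gives
$$\mathbb E_z\Big|\sum_ua_u\chi_u(z)\Big|\ge\|a\|_2/\sqrt3\qquad\text{for all }a\in\mathbb R^G.\tag{7}$$

A record is a triple $(l,u,v)\in[k]\times[G]\times\{\pm1\}^{b_0}$, so $|\mathcal X|\le2^b$. Its energy is
$$U_{(l,u,v)}(\theta)=\frac1{ntG}\max_{z\in\{\pm1\}^m}\Big\{\frac{\langle z,\theta_l\rangle}m+\frac{\chi_u(z)\,v_{j(z)}}{2m^2}\Big\}.$$
This is convex and $L$-Lipschitz with $L=1/(ntG)$. A dataset in our family has, for each pair $(l,u)$, exactly $n$ vectors $v_{l,u,1},\dots,v_{l,u,n}$, each repeated $t$ times. Let $\bar v_{l,u}$ be their mean.

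The posterior is a product over blocks, and each block potential takes values in $[-1/2,3/2]$. Relative to the uniform distribution, each block density lies in $[e^{-2},e^2]$. Hence $\mathrm{Cov}(\pi)\preceq4I$, and
$$\rho(D)\le\frac2{ntG}\le\frac{m^7\epsilon\alpha^2}{d\sqrt b}.$$

**One block.** Let $E$ be the set on which every coordinate of $\theta_l$ has absolute value at least $1/(2m)$. It has uniform measure at least $1/2$. On $E$, every maximum is attained at $z=\mathrm{sign}(\theta_l)$. The block potential there equals $\|\theta_l\|_1/m+f_l(z)$, where
$$f_l(z)=\frac1{2m^2G}\sum_u\chi_u(z)\,(\bar v_{l,u})_{j(z)} .$$

Let $D,D'$ be in the family, and let $\mathrm{TV}_l$ be the distance between their posteriors on block $l$. On $E$, the two log-densities differ, up to sign, by $f_l-f_l'+\kappa_l$ for a constant $\kappa_l$. The function $f_l-f'_l$ has mean zero, so $\mathbb E_z|f_l-f_l'+\kappa_l|\ge\frac12\mathbb E_z|f_l-f'_l|$. Both densities are at least $e^{-2}$. Therefore
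$$\mathrm{TV}_l\ge\frac{\mathbb E_z|f_l-f_l'|}{8e^2}.\tag{8}$$

Let $\mathrm{err}(D,D')$ be the average of $|(\bar v_{l,u}-\bar v'_{l,u})_j|$ over all $l,u,j$. From (7), (8) and $\|a\|_2\ge\|a\|_1/\sqrt G$,
$$\Delta:=\frac1{\sqrt k}\sum_l\mathrm{TV}_l\ \ge\ \frac{c\sqrt k}{m^2\sqrt G}\,\mathrm{err}(D,D')\ \ge\ c\,\alpha\sqrt m\;\mathrm{err}(D,D').$$

**All blocks.** Suppose that the two posteriors are within distance $2\alpha$. For each $l$, choose an event $E_l$ on block $l$ whose probability under $D$ exceeds its probability under $D'$ by $\mathrm{TV}_l$. Let $Q=k^{-1/2}\sum_l\mathbf 1_{E_l}$. The two means of $Q$ differ by $\Delta$. By Hoeffding's inequality, $Q$ is sub-Gaussian with variance proxy $1/4$ under each posterior.

Couple draws $\theta,\theta'$ from the two posteriors so that they differ with probability at most $2\alpha\le1/2$. Then
$$\Delta=\mathbb E\big[(Q(\theta)-Q(\theta'))\mathbf 1_{\theta\ne\theta'}\big]\le2\alpha\Delta+C\alpha\sqrt{\log(1/\alpha)} .$$
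For large $C_1$, it follows that $\mathrm{err}(D,D')\le C\sqrt{\log(1/\alpha)/m}\le0.01$.

Now suppose that an algorithm as in the theorem exists. Given its output, choose $D'$ in the finite family whose posterior is nearest to $\hat\pi$. This is post-processing, and
$$\mathbb E\,\mathrm{err}(D,D')\le0.01+2\cdot0.1=0.21 .$$

**Fingerprinting.** Draw each $p_{l,u}$ independently and uniformly from $[-1,1]^{b_0}$. Given these, draw all entries of the vectors $v_{l,u,i}$ independently, with $\mathbb Ev_{l,u,i}=p_{l,u}$.

Fix $(l,u,j)$ and drop these indices. Differentiating the Bernoulli likelihood gives
$$(1-p^2)\,\frac{d}{dp}\mathbb E[\bar v'\mid p]=\mathbb E\Big[\bar v'\sum_i(v_i-p)\Bigm|p\Big].$$
Integrate by parts in $p$ and use $\mathbb E[p\bar v]=1/3$:
$$\mathbb E\Big[\bar v'\sum_i(v_i-p)\Big]=2\,\mathbb E[p\bar v']\ge\frac23-2\,\mathbb E|\bar v'-\bar v| .$$
Averaging over $l,u,j$ shows that some pair $(l,u)$ satisfies
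$$\sum_{i=1}^n\mathbb EZ_i\ge0.24\,b_0,\qquad Z_i=\langle\bar v'_{l,u},\ v_{l,u,i}-p_{l,u}\rangle.\tag{9}$$

Define $Z_i'$ in the same way, but compute $\bar v'$ from a dataset in which all $t$ copies of $v_{l,u,i}$ are replaced by one fresh draw. Given the means $p$, this output is independent of $v_{l,u,i}$, so $\mathbb E|Z_i'|\le\sqrt{b_0}$. Group privacy and $|Z_i|\le2b_0$ give
$$\mathbb EZ_i\le e\,\mathbb E(Z_i')_++2b_0\cdot e\delta/\epsilon\le5\sqrt{b_0}.$$
The sum in (9) is then at most $5n\sqrt{b_0}\le0.2\,b_0$, a contradiction. ∎

## Appendix F. Proof of Theorem 5

Let $d=4\lceil\log_2N\rceil$, and take the uniform prior on $[-1,1]^d$. Let $\chi_1,\dots,\chi_N$ be four-wise independent signs on $\{\pm1\}^d$. For $(u,v)\in[N]\times\{\pm1\}$, set
$$U_{(u,v)}(\theta)=\frac{v\,\chi_u(\mathrm{sign}\,\theta)}{d\sqrt N}\,\min\big\{1,\ 2d\min_i|\theta_i|\big\}.$$
This function vanishes on the boundaries between orthants and is $2/\sqrt N$-Lipschitz.

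For $v\in\{\pm1\}^N$, consider the dataset $\{(u,v_u)\}_{u\le N}$. Call $v$ *good* if
$$f_v(z)=\frac1{d\sqrt N}\sum_uv_u\chi_u(z)$$
satisfies $|f_v|\le1$ everywhere. By Hoeffding's inequality, a uniform $v$ is good with probability at least $1-2^{d+1}e^{-d^2/2}\ge0.99$. For good $v$, the posterior density relative to the prior lies in $[e^{-2},e^2]$, so $\rho(D)\le4/\sqrt N$.

The proof of (8), together with (7), shows that the posteriors of good vectors $v,v'$ are at distance at least
$$\frac{\|v-v'\|_2}{8\sqrt3\,e^2\,d\sqrt N}.$$
Suppose that an algorithm has error at most $c/\log N$ with probability $9/10$, for a small enough $c$. Decode its output to the good $v'$ with the nearest posterior. On success, $v'$ agrees with $v$ in at least 99% of the coordinates. For uniform $v$ and $u$, this gives $\Pr[v_u'=v_u]\ge0.99\cdot0.9\cdot0.99>0.88$.

On the other hand, $(1,0.1)$-DP implies $\Pr[v'_u=v_u]\le(e+0.1)/(e+1)<0.76$. This is a contradiction. ∎
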